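\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Gradient Descent in Logistic Regression with Gaussian Design:\\ Optimal Sample Size and Polylogarithmically Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately and how quickly gradient descent (GD) on the logistic loss recovers a parameter $\theta^*\in\mathbb{R}^d$ of norm $R\ge1$ from $n$ samples with standard Gaussian covariates. Chen and Mazumdar proved that $n\gtrsim R^6d\log n$ samples and about $R^3$ iterations give an $\ell_2$ error of $O(\sqrt{R^5d/n})$. We improve all three quantities. For the same algorithm, we prove linear convergence under the optimal condition $n\gtrsim Rd$, with error $O(\sqrt{Rd/n}+\sqrt{R^3/n}+R^2d/n)$. We then give a stepsize rule that depends only on the norms of the iterates and reaches this error from zero in $O(\log(2R)\log n)$ steps. For both methods, choosing the stopping point with held-out data removes the term $R^2d/n$, so that GD attains the minimax rate. The first result also extends to sparse parameters. The proofs rest on a two-sided relative bound for the empirical Hessian. It has no logarithmic loss and holds on a thin tube containing the whole trajectory.
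\end{abstract}

\section{Introduction}
Let $s(t)=1/(1+e^{-t})$. A logistic model is usually fitted to data $(x_i,y_i)\in\mathbb{R}^d\times\{0,1\}$ by minimizing
\[
L(\theta)=\frac1n\sum_{i=1}^n\Big(\log\big(1+e^{x_i^\top\theta}\big)-y_ix_i^\top\theta\Big).
\]
The minimizer $\hat\theta$, when it exists, is the maximum likelihood estimator (MLE). The simplest way to approach it is
\begin{equation}\label{gd}\tag{GD}
\theta_0=0,\qquad \theta_{t+1}=\theta_t-\eta_t\nabla L(\theta_t).
\end{equation}
We ask how many samples and iterations \eqref{gd} needs, and what error it achieves, in the following benchmark.

\begin{assumption}\label{ass}
The pairs $(x_i,y_i)$ are i.i.d., with $x_i\sim N(0,I_d)$ and $\mathbb{P}(y_i=1\mid x_i)=s(x_i^\top\theta^*)$. The parameter $\theta^*$ is fixed and unknown, and $R:=\|\theta^*\|\ge1$.
\end{assumption}

Our starting point is the main theorem of Chen and Mazumdar \cite[Theorem 1]{CMa}. If $n\gtrsim R^6(d\log n+\log R)$ and $\eta_t\equiv\eta\in[0.1,7.9]$, then with probability at least $1-2e^{-d}$,
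\begin{equation}\label{old}
\|\theta_t-\theta^*\|\le\big(1-cR^{-3}\big)^tR+C\sqrt{R^5d/n}\qquad\text{for all }t\ge0.
\end{equation}

\subsection{Related Works}
\noindent\textbf{Parameter estimation.}
Following \cite{OB,KG,HM}, Chardon, Lerasle and Mourtada \cite{CLM} showed that $n\asymp Rd$ is the threshold for the existence of the MLE, and that above it the error is $O(\sqrt{R^3d/n})$. The best known bounds are in a second paper of Chen and Mazumdar \cite[Theorems 3.1--3.3]{CMb}. For $n\gtrsim Rd$ they identify the minimax rate as
\begin{equation}\label{minimax}
\sqrt{Rd/n}+\sqrt{R^3/n},
\end{equation}
attain it by correcting the norm of the MLE, and prove that with high probability
\begin{equation}\label{mleold}
\|\hat\theta-\theta^*\|\lesssim\sqrt{\frac{Rd}{n}}+\sqrt{\frac{R^3\log(nR)}{n}}+\frac{R^2d\log(nR)}{n}.
\end{equation}
Since GD with a small stepsize converges to $\hat\theta$, \eqref{mleold} bounds the error of its limit. These results concern exact minimizers and do not describe the iterates.

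\medskip\noindent\textbf{Convergence of \eqref{gd}.}
In addition to \eqref{old}, \cite[Theorem 2]{CMa} obtains the contraction factor $1-cR^{-2}$ with a stepsize of order $R$. That result needs a starting point within $O(1/R)$ of $\theta^*$ and $n\gtrsim R^6d\log n+R^7d$. Large stepsizes accelerate GD on separable data \cite{Wu24,GL}, while on non-separable data, which is our setting, they can produce cycles \cite{Meng}. Oymak \cite{Oy} showed that alternating several short steps with one long step is very effective when the Hessian spectrum has two clusters; a related alternation appears in \cite{DDJ}. We borrow this idea in Section \ref{sec:large}. Early stopping for the logistic excess risk is studied in \cite{Wu25}.

\subsection{Our Contributions}
For a confidence parameter $u\ge1$, put
\[
\calE:=\sqrt{\frac{Rd}{n}}+\sqrt{\frac{R^3u}{n}}+\frac{R^2d}{n}.
\]
\begin{itemize}
\item Bound \eqref{old} holds with error $O(\calE)$ as soon as $n\gtrsim R(d+u)$, and this sample size is optimal (Theorem \ref{thm:small}).
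\item With explicit stepsizes that use no knowledge of $R$, GD reaches the same error in $O(\log(2R)\log n)$ steps (Theorem \ref{thm:large}). The earlier iteration counts are polynomial in $R$.
\item The GD path passes through a point that attains the minimax rate \eqref{minimax}, and held-out data can locate it (Theorem \ref{thm:stop}).
\item For $k$-sparse parameters, hard thresholding replaces $d$ by $k\log(ed/k)$ (Theorem \ref{thm:sparse}).
\end{itemize}
Adaptive stepsizes and sparsity are both listed as open problems in \cite{CMa}. The table compares orders of magnitude at a fixed confidence level.

\begin{center}
\begin{tabular}{l|c|c|c}
 & samples & iterations & error\\\hline
\cite[Theorem 1]{CMa} & $R^6d\log n$ & $R^3\log n$ & $\sqrt{R^5d/n}$\\
\cite[Theorem 2]{CMa}, warm start & $R^6d\log n+R^7d$ & $R^2\log n$ & $\sqrt{R^5d/n}$\\
Theorem \ref{thm:small}, constant stepsize & $Rd$ & $R^3\log n$ & $\calE$\\
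Theorem \ref{thm:large} & $Rd$ & $\log(2R)\log n$ & $\calE$\\
Theorem \ref{thm:stop} & $Rd$ & $\log(2R)\log n$ & $\sqrt{Rd/n}+\sqrt{R^3/n}$
\end{tabular}
\end{center}

\noindent\textbf{Notation.}
The symbol $\|\cdot\|$ is the Euclidean or operator norm. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, are universal. Let $r^*=\theta^*/R$ and $P=I-r^*r^{*\top}$. We write $\theta=(a,w)$ when $\theta=ar^*+w$ with $w\perp r^*$, and we set $\partial_aL=\langle r^*,\nabla L\rangle$ and $\nabla_wL=P\nabla L$. As in \cite{CMa}, for $g\sim N(0,1)$ and $a\ge0$,
\[
m(a)=\E s'(ag),\qquad q(a)=a\,m(a)=\E[g\,s(ag)],\qquad q'(a)=\E[g^2s'(ag)].
\]
These satisfy $m(a)\asymp(1+a)^{-1}$, $q'(a)\asymp(1+a)^{-3}$ and $q'\le m\le1/4$ (Lemma \ref{lem:fun}).

\medskip\noindent\textbf{Overview.}
Section \ref{sec:gd} states the convergence theorems and explains the method. Section \ref{sec:stop} treats stopping and Section \ref{sec:sparse} treats sparsity. Appendices \ref{app:small}--\ref{app:sparse} prove the four theorems in order, using the lemmas of Appendix \ref{app:tech}.

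\section{Gradient Descent}\label{sec:gd}
In Theorems \ref{thm:small}--\ref{thm:stop} we fix $u\ge1$ and assume, for a large enough universal constant $C$, that
\begin{equation}\label{sample}
n\ge CR(d+u).
\end{equation}

\subsection{Small Stepsize}
The population Hessian at $\theta$ has norm at most $m(\|\theta\|)$. We call a stepsize sequence \emph{stable} if $0<\eta_t\le1.98/m(\|\theta_t\|)$ for every $t$. Every constant stepsize $\eta\le7.9$ is stable.

\begin{theorem}[Stable stepsizes]\label{thm:small}
Under Assumption \ref{ass} and \eqref{sample}, with probability at least $1-e^{-u}$, the following statements hold for all stable stepsize sequences and all $t\ge0$.
\begin{enumerate}
\item[(a)] We have $\|P\theta_t\|\le C\sqrt{R(d+u)/n}$ and
\[
\|\theta_t-\theta^*\|\le R\prod_{j<t}\Big(1-\frac{c\,\eta_j}{R^3}\Big)+C\calE.
\]
\item[(b)] If $\eta_j=1/m(\|\theta_j\|)$ for all $j$, then $\|\theta_t-\theta^*\|\le(1-cR^{-2})^tR+C\calE$.
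\item[(c)] If $\|\theta_t-\theta^*\|\le R/2$, then $\sum_{j<t}\eta_j\ge cR^3$ and $t\ge cR^2$.
\end{enumerate}
\end{theorem}

\begin{rem}
With $u=d$ we have $\calE\lesssim\sqrt{R^3d/n}$. At the confidence level of \eqref{old}, part (a) therefore saves a factor $R^5\log n$ in the sample size and a factor $R$ in the error. For fixed $u$, the gain in the error is $R^2$ when $d\ge R^2$ and $n\ge R^3d$. Letting $t\to\infty$ removes the logarithms from \eqref{mleold}. Part (b) gives the contraction factor of \cite[Theorem 2]{CMa} with no warm start and no knowledge of $R$.
\end{rem}

\begin{rem}
Condition \eqref{sample} is optimal up to its constant. If $n\le cR(d+u)$ and $d$ exceeds a universal constant, the data are linearly separable with probability at least $e^{-u}$ \cite[Theorem 1]{CLM}. In that case the component of $-\nabla L$ along a separating direction is bounded away from zero on bounded sets. GD with a constant stepsize is then unbounded, and no finite error bound can hold for all $t$.
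\end{rem}

\subsection{Large Stepsize}\label{sec:large}
By Theorem \ref{thm:small}(c), stable stepsizes need $\Omega(R^2)$ iterations. To do better, we occasionally take a step of size about $\|\theta\|^3$, which matches the curvature in the radial direction. Such a step is highly unstable in the other directions, so we precede it by a few short steps that make the transverse gradient very small.

\begin{algorithm}[ht]
\caption{GD with short and long steps}\label{alg}
\begin{algorithmic}[1]
\State $\theta\gets0$
\For{epochs $j=1,2,\dots$}
\State $N\gets\lceil\log_2(2+\|\theta\|)\rceil$
\State repeat $N$ times: $\theta\gets\theta-\nabla L(\theta)/m(\|\theta\|)$ \Comment{short steps}
\State $\theta\gets\theta-\nabla L(\theta)/q'(\|\theta\|)$ \Comment{long step}
\State $\theta^{(j)}\gets\theta$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polylogarithmically many steps]\label{thm:large}
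Under Assumption \ref{ass} and \eqref{sample}, the following holds with probability at least $1-e^{-u}$. The MLE exists, every epoch of Algorithm \ref{alg} has at most $C\log(2R)$ steps, and for all $j\ge j_0:=\lceil C\log(2R)\rceil$,
\[
\|\theta^{(j)}-\hat\theta\|\le2^{-(j-j_0)},\qquad\|\theta^{(j)}-\theta^*\|\le2^{-(j-j_0)}+C\calE.
\]
In particular, $O(\log(2R)\log n)$ gradient steps suffice for error $O(\calE)$.
\end{theorem}

\begin{rem}
Algorithm \ref{alg} is an instance of \eqref{gd}, with scalar stepsizes given by one-dimensional integrals. The nonlinear theorem of \cite{Oy} does not cover it. That theorem assumes fixed spectral clusters and an off-diagonal Hessian block smaller than the least eigenvalue. Here the radial curvature falls by a factor $R^3$ along the path. Moreover, when $n\asymp Rd$, the off-diagonal block can be of order $R^{-2}$ while the least eigenvalue is of order $R^{-3}$.
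\end{rem}

\subsection{Technical Overview}
The proof of \eqref{old} measures all fluctuations in the Euclidean norm and compares them with the least curvature $R^{-3}$. That curvature belongs to the single direction $r^*$, and most of the noise is orthogonal to it. We keep the two components apart at every scale that GD visits. Let
\[
\rho=\sqrt{\frac{R(d+u)}{n}},\qquad\sigma=\sqrt{\frac{R^3u}{n}},\qquad H_a=q'(a)\,r^*r^{*\top}+m(a)P,
\]
so that $H_a$ is the population Hessian at $(a,0)$. Define the tube
\[
\calT(\varrho)=\{(a,w):0\le a\le2R,\ \|w\|\le\varrho\}.
\]

\begin{prop}\label{prop:tube}
There are universal constants $c_0>0$ and $C_0\ge1$ such that, under Assumption \ref{ass} and for each $\varrho\in[\rho,c_0]$, with probability at least $1-C_0e^{-u}$,
\begin{align}
\big\|H_a^{-1/2}\nabla^2L(a,w)H_a^{-1/2}-I\big\|&\le C_0\varrho&&\text{for all }(a,w)\in\calT(\varrho),\label{H}\\
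\|\nabla_wL(a,0)\|&\le C_0\varrho\,m(a)&&\text{for all }a\in[0,2R],\label{G}\\
|\partial_aL(\theta^*)|&\le C_0\sigma/R^3.\label{N}
\end{align}
\end{prop}

Normalizing by the population Hessian follows \cite{OB,CLM}. The closest earlier estimate is \cite[Theorem 6]{CLM}, a constant-factor lower bound on the Hessian near $\theta^*$. We need a two-sided bound that reaches back to the origin and whose relative error is proportional to the radius of the tube.

Given Proposition \ref{prop:tube}, the noise in $w$ and the restoring force on $w$ both scale with $m(a)$. Hence $\|w_t\|\lesssim\rho$ from the first step on. The off-diagonal block of \eqref{H} then shows that $w_t$ changes the radial derivative at $a=R$ by only $O(\rho^2/R^2)$. Dividing by the curvature $R^{-3}$ gives the term $R^2d/n$.

\section{Sharper Error Rate}\label{sec:stop}
The term $R^2d/n$ reflects the tendency of the MLE to overestimate the norm, which is known asymptotically from \cite{SC}. As GD starts at zero, it should pass the correct norm on its way to $\hat\theta$. To detect that moment, take two further independent samples of size $n$, with losses $L_1$ and $L_2$, and proceed as follows.
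\begin{enumerate}
\item Run \eqref{gd} on $L$ until the first time $T$ at which $\|\nabla L(\theta_T)\|\le n^{-2}$.
\item Compute $V_l=m(\|\theta_T\|)\theta_T-\nabla L_l(\theta_T)$ for $l=1,2$, and $U=\langle V_1,V_2\rangle$.
\item Let $\theta_{\rm stop}$ be the first point of the polygonal path through $\theta_0,\dots,\theta_T$ at which $q(\|\theta\|)^2\ge U$. If there is none, let $\theta_{\rm stop}=\theta_T$.
\end{enumerate}
Thus $\theta_{\rm stop}$ is a GD iterate whose last step may have been shortened. The idea of estimating $q(R)^2$ by inner products of held-out gradients comes from \cite[Algorithm 1]{CMb}.

\begin{theorem}[Stopped GD]\label{thm:stop}
Use either a constant stepsize $\eta\in(0,7.9]$ or the stepsizes of Algorithm \ref{alg}. Under Assumption \ref{ass} and \eqref{sample}, with probability at least $1-e^{-u}$,
\[
\|\theta_{\rm stop}-\theta^*\|\le C\bigg(\sqrt{\frac{Rd}{n}}+\sqrt{\frac{R^3u}{n}}\bigg).
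\]
On the same event, $T\le CR^3\eta^{-1}\log n$ in the first case and $T\le C\log(2R)\log n$ in the second.
\end{theorem}

\begin{rem}
This rate matches the lower bound \eqref{minimax}, and \cite{CMb} already attains it using exact likelihood maximization. The new point is that the GD path itself attains it, within polylogarithmically many gradient evaluations. The proof needs the path to travel far enough. For this we show in Lemma \ref{lem:over} that $\langle\hat\theta,r^*\rangle-R\ge cR^2d/n-C\sigma$, an inequality of the kind conjectured in \cite[Remark 2.2]{CMb}. It also shows that the last term of $\calE$ cannot be dropped from Theorems \ref{thm:small} and \ref{thm:large}.
\end{rem}

\section{Sparse Parameters}\label{sec:sparse}
Let $\mathsf{H}_k$ keep $k$ entries of largest magnitude and set the others to zero. Consider iterative hard thresholding \cite{BD} with the stepsizes of Theorem \ref{thm:small}(b):
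\begin{equation}\label{iht}
\theta_0=0,\qquad\theta_{t+1}=\mathsf{H}_k\big(\theta_t-\nabla L(\theta_t)/m(\|\theta_t\|)\big).
\end{equation}

\begin{theorem}[Sparse GD]\label{thm:sparse}
Under Assumption \ref{ass}, let $\theta^*$ have at most $k$ nonzero entries, where $1\le k\le d$, and put $d_k=k\log(ed/k)$. If $u\ge1$ and $n\ge CR(d_k+u)$, then with probability at least $1-e^{-u}$ the iterates \eqref{iht} satisfy
\[
\|\theta_t-\theta^*\|\le\Big(1-\frac{c}{R^2}\Big)^tR+C\bigg(\sqrt{\frac{Rd_k}{n}}+\sqrt{\frac{R^3u}{n}}+\frac{R^2d_k}{n}\bigg)\qquad\text{for all }t\ge0.
\]
\end{theorem}

\begin{rem}
The general theory of \cite{JTK} enlarges the working sparsity by the square of the condition number, which would be a factor of at least $R^4$ here. Theorem \ref{thm:sparse} keeps only $k$ entries. It estimates the full parameter, whereas the thresholding method of \cite{MM} estimates its direction.
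\end{rem}

\section{Conclusion}
Under Gaussian design, GD succeeds at the sample size where the MLE begins to exist. With suitable stepsizes it needs polylogarithmically many iterations, and with a suitable stopping point it is minimax optimal. Our proofs use the zero initialization and the independence of orthogonal Gaussian components. We leave open the cases of other designs and of arbitrary starting points, as well as optimal stopping without held-out data.

\appendix

\section{Proof of Theorem \ref{thm:small} (Stable Stepsizes)}\label{app:small}
The following conventions apply in all appendices. Condition \eqref{sample} lets us take $\rho$ below any prescribed universal constant, and we make this choice last. With $\Delta:=\sigma+R\rho^2$ we have
\[
\sigma\le R\rho,\qquad\Delta\le2R\rho,\qquad\rho+\Delta\lesssim\calE.
\]
It is enough to obtain failure probability $Ce^{-u}$, since $u$ may be replaced by a constant multiple of itself.

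For a sample $(x,y)$, let $g=x^\top r^*$ and $z=Px$. Then $z$ is independent of $(g,y)$. We write $\En$ for the average over the $n$ samples. For a scale $A\in\{1,2,4,\dots\}$, set
\[
\omega=e^{-(A-1)|g|/4},\qquad\tau=1+A|g|,\qquad\bar x=Ag\,r^*+z.
\]
Call a random variable $Y$ \emph{$A$-thin} if $\E|Y|^\ell\le\ell!\,C^\ell/A$ for all integers $\ell\ge1$. Lemma \ref{lem:thin} supplies the thin variables that we use, and Lemma \ref{lem:dev} bounds their deviations.

\subsection{Concentration on the tube (proof of Proposition \ref{prop:tube})}
Cover $[0,2R]$ by the intervals $I_A=[A-1,2A-1)$ with $A\le1+2R$. Let $\calN$ be a $1/4$-net of the unit sphere with $|\calN|\le9^d$. The norm of a vector or a symmetric matrix is at most twice the largest absolute value of its linear or quadratic form on $\calN$ \cite[Section 4.4]{V}.

For each $A$ and each $v\in\calN$, we apply Lemma \ref{lem:dev} to a bounded number of $A$-thin variables, with $p=12n\varrho^2/A$. Each resulting deviation is $O(\varrho/A)$. Since $p\ge12R(d+u)/A$ and $A\le3R$, the total failure probability is at most
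\[
C\sum_A9^de^{-p}\le C\sum_Ae^{-3Ru/A}\le Ce^{-u}.
\]
Now fix $A$. For $a\in I_A$ we have $H_a^{-1/2}x=\sqrt A\,Q_a\bar x$, where $Q_a$ is symmetric with eigenvalues $(A^3q'(a))^{-1/2}$ and $(Am(a))^{-1/2}$. Both are $O(1)$. Also $H_a=\E[s'(ag)xx^\top]$. Writing $\zeta=z^\top w$, we see that \eqref{H} follows once we show
\begin{equation}\label{goal}
\big\|\En[s'(ag+\zeta)\bar x\bar x^\top]-\E[s'(ag)\bar x\bar x^\top]\big\|\lesssim\varrho/A\qquad\text{for all }a\in I_A,\ \|w\|\le\varrho.
\end{equation}

\paragraph{Step 1: the axis $w=0$.}
For $t\ge0$, let $\psi_a(t)=s'(at)e^{(A-1)t/4}$ and $\tilde\psi_a(t)=s(-at)e^{(A-1)t/4}$. Since $a\ge A-1$, both derivatives are at most $\frac54ae^{-3at/4}$ in absolute value. Hence both functions lie in the class $\Psi$ of Lemma \ref{lem:dev}. We have
\[
s'(ag)(\bar x^\top v)^2=\psi_a(|g|)\cdot\omega(\bar x^\top v)^2,
\]
and $\omega(\bar x^\top v)^2$ is $A$-thin. This proves \eqref{goal} for $w=0$. The choice $\psi\equiv1$ also gives
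\begin{equation}\label{cov}
\|\En[\omega\bar x\bar x^\top]\|\lesssim1/A.
\end{equation}
Next, almost surely,
\[
(s(ag)-y)\,z^\top v=-\tilde\psi_a(|g|)\cdot\omega\operatorname{sign}(g)\,z^\top v+(\one_{g>0}-y)\,z^\top v.
\]
Both terms have mean zero. The variable $\omega\operatorname{sign}(g)z^\top v$ is $A$-thin. So is the last term, because $\E[\,|\one_{g>0}-y|\mid x]=s(-R|g|)\le\omega$. Thus $\|\nabla_wL(a,0)\|\lesssim\varrho/A$, which is \eqref{G}.

\paragraph{Step 2: moderate perturbations.}
We claim that for all $\|w\|\le\varrho$,
\begin{equation}\label{moderate}
\big\|\En[\omega\min(|\zeta|,1)\,\bar x\bar x^\top]\big\|\lesssim\varrho/A.
\end{equation}
For $b\in[0,1]$ and $X\ge0$, one has $bX\le b^2/\varrho+\min(\varrho X^2,X)$. With $X=(\bar x^\top v)^2$, the quadratic form at $v$ is therefore at most
\[
\varrho^{-1}\En[\omega\zeta^2]+\En[\omega\min(\varrho X^2,X)].
\]
The first term is $O(\varrho/A)$ by \eqref{cov}, since $\zeta=\bar x^\top w$. The variable in the second term does not involve $w$. It is $A$-thin, being at most $\omega X$, and its mean is at most $\varrho\,\E(\omega^{1/2}X)^2\lesssim\varrho/A$. Lemma \ref{lem:dev} now gives \eqref{moderate}.

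\paragraph{Step 3: large perturbations.}
Let $S=S(w)$ be the event $|\zeta|>\tau/4$. We claim that for all $\|w\|\le\varrho$,
\begin{equation}\label{largepert}
\big\|\En[\one_S\,\bar x\bar x^\top]\big\|\lesssim\varrho/A.
\end{equation}
Put $\Lambda=1/(64\varrho^2)\ge1$ and $Y_v=((z^\top v)^2-\Lambda\tau^2)_+$. From $t_+^\ell\le\ell!\,4^\ell e^{t/4}$ and $\tau^2\ge1+2A|g|$ we get
\[
\E Y_v^\ell\le\ell!\,4^\ell\sqrt2\,e^{-\Lambda/4}\,\E e^{-A|g|/2}\lesssim\ell!\,4^\ell\varrho/A.
\]
So $Y_v$ is $A$-thin with mean $O(\varrho/A)$, and $\En Y_v\lesssim\varrho/A$ for all $v\in\calN$. This event again does not involve $w$. Given any $w$, let $\mu=\|\En[\one_Szz^\top]\|$ and $\nu=\En[\one_S\tau^2]$. The definition of $S$ gives $\nu\le16\,\En[\one_S\zeta^2]\le16\varrho^2\mu$. Since $(z^\top v)^2\le\Lambda\tau^2+Y_v$,
\[
\mu\le2\Lambda\nu+2\max_{v\in\calN}\En Y_v\le\mu/2+C\varrho/A.
\]
Hence $\mu+\nu\lesssim\varrho/A$. The left side of \eqref{largepert} is at most $2\mu+2\nu$, so the claim follows.

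\paragraph{Step 4: conclusion.}
Outside $S$, every $|t|\le|\zeta|$ satisfies $|ag+t|\ge(A-1)|g|/2-1/4$. This is trivial for $A=1$, and for $A\ge2$ it follows from $A/4\le(A-1)/2$. By Lemma \ref{lem:fun}(i),
\begin{equation}\label{deriv}
|s^{(\ell)}(ag+t)|\le2\omega^2\qquad\text{outside }S,\text{ for }|t|\le|\zeta|\text{ and }\ell=1,2,3.
\end{equation}
Consequently $|s'(ag+\zeta)-s'(ag)|\lesssim\omega\min(|\zeta|,1)+\one_S$. Steps 1--3 now give \eqref{goal}.

Finally, take the scale with $R\in I_A$, and let $\xi=s(Rg)-y$. Since $\E[|\xi|\mid x]=2s'(Rg)\le2\omega$, the centered variable $\xi Ag$ is $A$-thin. Lemma \ref{lem:dev} with $p=u$ gives $|\partial_aL(\theta^*)|=|\En[\xi g]|\lesssim R^{-1}\sqrt{u/(nR)}=\sigma/R^3$. This is \eqref{N}.\qed

\subsection{One gradient step}\label{app:step}
Let $K_1=400C_0$, and let $K_2\ge2K_1$ be the universal constant fixed in Appendix \ref{app:trans}. Put $\calT_1=\calT(K_1\rho)$ and $\calT_2=\calT(K_2\rho)$. From now on we work on the events constructed above for $\varrho=\rho$, $K_1\rho$ and $K_2\rho$. On $\calT_2$, the blocks of \eqref{H} read
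\begin{equation}\label{blocks}
\partial_a^2L=(1+O(\rho))q'(a),\quad\|P\nabla^2L\,P-m(a)P\|\lesssim\rho\,m(a),\quad\|P\nabla^2L\,r^*\|\lesssim\frac{\rho}{(1+a)^2}.
\end{equation}
Let $\kappa(a)=\int_0^1q'(ta+(1-t)R)\,dt$, so that $q(a)-q(R)=\kappa(a)(a-R)$. By Lemma \ref{lem:fun}(iv),
\begin{equation}\label{kappa}
\kappa(a)\le m(a),\qquad\kappa(a)\asymp\frac{1}{R(1+a)^2}\gtrsim R^{-3}\qquad(0\le a\le2R).
\end{equation}
Integrate the first block from $(R,w)$ to $(a,w)$, and the third from $(R,0)$ to $(R,w)$. Together with \eqref{N}, this gives on $\calT_2$
\begin{equation}\label{radial}
\partial_aL(a,w)=(1+O(\rho))\kappa(a)(a-R)+\partial_aL(R,w),\qquad|\partial_aL(R,w)|\lesssim\frac{\Delta}{R^3}\lesssim\kappa(a)\Delta.
\end{equation}
In particular,
\begin{equation}\label{crude}
\partial_aL(a,w)=q(a)-q(R)+O\big(\rho(1+a)^{-2}\big),\qquad|\partial_aL(a,w)|\lesssim(1+a)^{-2}.
\end{equation}
For small $\rho$, the last constant does not depend on $K_2$. Also, $0\le\|\theta\|-a\le\|w\|$ on $\calT_2$. By Lemma \ref{lem:fun}(iii), replacing $\|\theta\|$ by $a$ changes $m$ and $q'$ by a factor $1+O(\rho)$.

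\begin{lem}\label{lem:step}
Let $\theta=(a,w)\in\calT_2$, $\eta>0$ and $(a^+,w^+)=\theta-\eta\nabla L(\theta)$.
\begin{enumerate}
\item[(i)] If $\eta m(a)\le1.99$ and $\|w\|\le K_1\rho$, then $\|w^+\|\le K_1\rho$.
\item[(ii)] If $\eta=1/m(\|\theta\|)$, then $\|w^+\|\le K_1\rho$.
\item[(iii)] If $\eta\kappa(a)\le1.99$, then for a universal constant $C_1$,
\begin{equation}\label{contract}
|a^+-R|-C_1\Delta\le\Big(1-\frac{\eta\kappa(a)}{400}\Big)\big(|a-R|-C_1\Delta\big).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
We use $|1-h|\le1-h/199$ for $h\in[0,1.99]$. With $h=\eta m(a)$, the second block in \eqref{blocks} and \eqref{G} give
\[
\|w^+\|\le\big(|1-h|+C\rho h\big)\|w\|+C_0\rho h.
\]
In case (i), this is at most $(1-h/400)K_1\rho+C_0\rho h=K_1\rho$. In case (ii), $h=1+O(\rho)$, so it is at most $C\rho^2+2C_0\rho\le K_1\rho$. For (iii), take $h=\eta\kappa(a)$. Then \eqref{radial} gives
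\[
|a^+-R|\le\big(|1-h|+C\rho h\big)|a-R|+Ch\Delta\le(1-h/400)|a-R|+Ch\Delta.\qedhere
\]
\end{proof}

\subsection{Convergence}\label{app:conv}
A stable step from $\calT_1$ has $\eta\kappa(a)\le\eta m(a)\le1.99$. Since $C_1\Delta\le R$, Lemma \ref{lem:step} gives $\|w^+\|\le K_1\rho$ and $|a^+-R|\le R$. As $\theta_0\in\calT_1$, all iterates $\theta_t=(a_t,w_t)$ lie in $\calT_1$. Iterating \eqref{contract} yields
\[
\|\theta_t-\theta^*\|\le R\prod_{j<t}\Big(1-\frac{\eta_j\kappa(a_j)}{400}\Big)+C_1\Delta+K_1\rho.
\]
Part (a) follows from $\kappa\gtrsim R^{-3}$. In part (b), $\eta_j\kappa(a_j)\asymp1/(R(1+a_j))\gtrsim R^{-2}$.

For part (c), stability gives $\eta_j\lesssim1+a_j\lesssim R$. With \eqref{crude}, this implies $(1+a_{j+1})^3\le(1+a_j)^3+C\eta_j$. Hence $a_t\ge R/2$ forces $\sum_{j<t}\eta_j\gtrsim R^3$, and therefore $t\gtrsim R^2$.\qed

\medskip
We record a consequence for later use. The GD map with $\eta=1$ sends the compact convex set $\calT_1$ into itself, so it has a fixed point by Brouwer's theorem. Since $L$ is convex with positive definite Hessian there, this point is the unique MLE $\hat\theta=(\hat a,\hat w)$. By \eqref{contract},
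\begin{equation}\label{mle}
|\hat a-R|\le C_1\Delta,\qquad\|\hat w\|\le K_1\rho.
\end{equation}
Moreover, \eqref{H} gives for $\theta\in\calT_2$
\begin{equation}\label{strong}
cR^{-3}I\preceq\nabla^2L(\theta)\preceq\big(\tfrac14+C\rho\big)I,\qquad cR^{-3}\|\theta-\hat\theta\|\le\|\nabla L(\theta)\|\le\|\theta-\hat\theta\|.
\end{equation}

\section{Proof of Theorem \ref{thm:large} (Short and Long Steps)}\label{app:large}
Let $\delta\in(0,1/4]$ be a small universal constant, and take $\rho$ much smaller than $\delta^2$. We first show that all iterates lie in $\calT_2$ and have $a\le(1+\delta)R$.

\subsection{The radial coordinate}\label{app:rad}
Consider a step of either kind from $\theta=(a,w)\in\calT_2$ with $a\le(1+\delta)R$. Since $q'\le m$, its size satisfies $\eta q'(a)\le1+O(\rho)$.

If $|a-R|\le\delta R$, then $\eta\kappa(a)\le1+O(\delta)\le1.99$. Hence \eqref{contract} gives $|a^+-R|\le\delta R$.

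If $a<(1-\delta)R$, then $\Delta\le(2\rho/\delta)(R-a)$, and \eqref{radial} gives
\[
a^+-a=(1+O(\rho/\delta))\,\eta\kappa(a)(R-a).
\]
Here $\kappa(a)\le q'(a)$, because $q'$ is nonincreasing. Thus $a\le a^+\le(1+\delta)R$. For a long step, $\eta\asymp(1+a)^3$, so \eqref{kappa} also gives
\begin{equation}\label{growth}
1+a^+\ge(1+c\delta)(1+a).
\end{equation}

\subsection{The transverse coordinates}\label{app:trans}
Suppose that an epoch starts in $\calT_2$ with $a\le(1+\delta)R$. By Appendix \ref{app:rad} and Lemma \ref{lem:step}(ii), each of its $N$ short steps ends in $\calT_1$. In this subsection we use \eqref{blocks} only on $\calT_1$, so that no constant depends on $K_2$.

By \eqref{crude}, a short step has $|a^+-a|\lesssim(1+a)^{-1}$, and hence $1+a^+\asymp1+a$. Define
\[
b(\theta)=(1+a)^3\,\|\nabla_wL(\theta)\|.
\]
On $\calT_1$, \eqref{G} and \eqref{blocks} give $b\lesssim\rho(1+a)^2$. So $b\lesssim4^N\rho$ after the first short step.

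For each later short step, pass from $(a,w)$ to $(a,w^+)$ and then to $(a^+,w^+)$. Both segments lie in $\calT_1$. Since $w^+-w=-\eta\nabla_wL(a,w)$ and $\eta m(a)=1+O(\rho)$, \eqref{blocks} gives
\[
\|\nabla_wL(a,w^+)\|\lesssim\rho\,\|\nabla_wL(a,w)\|,\qquad\|\nabla_wL(a^+,w^+)-\nabla_wL(a,w^+)\|\lesssim\frac{\rho}{(1+a)^3}.
\]
Therefore $b(\theta^+)\le b(\theta)/4+C\rho$, and $b\lesssim\rho$ after all $N$ short steps. The long step has size $O((1+a)^3)$, so it moves $w$ by at most $C_2\rho$, where $C_2$ does not depend on $K_2$. We fix $K_2=2K_1+C_2$. The epoch then ends in $\calT_2$ with $a\le(1+\delta)R$.

By induction, this holds for the whole run. In particular, $N\lesssim\log(2R)$ in every epoch. By \eqref{growth}, after $j_1\lesssim\log(2R)$ epochs the iterates have entered the convex set
\[
\mathcal{B}=\{(a,w)\in\calT_2:|a-R|\le\delta R\},
\]
and they never leave it.

\subsection{Contraction over one epoch}
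Let $H=H_R$ and $\lambda=q'(R)/m(R)$, so that $\lambda\le1$ and $\lambda\asymp R^{-2}$. On $\mathcal{B}$, \eqref{H} and Lemma \ref{lem:fun}(iii) give $H^{-1/2}\nabla^2L\,H^{-1/2}=I+O(\delta)$. The two stepsizes are $(1+O(\delta))/m(R)$ and $(1+O(\delta))/q'(R)$. Put $\gamma=H^{-1/2}\nabla L(\theta)$. Averaging the Hessian along a step, we obtain
\[
\gamma^+=\gamma-(I+\Xi)D\gamma,\qquad\|\Xi\|\le\epsilon:=C\delta\le\tfrac14,
\]
where $D=\lambda r^*r^{*\top}+P$ for a short step and $D=r^*r^{*\top}+\lambda^{-1}P$ for a long step.

Let $\alpha=|\langle r^*,\gamma\rangle|$ and $\beta=\|P\gamma\|$, and let $\Sigma$ be the value of $\alpha+\beta$ at the start of an epoch in $\mathcal{B}$. A short step gives
\[
\alpha^+\le(1-\lambda)\alpha+\epsilon(\lambda\alpha+\beta),\qquad\beta^+\le\epsilon(\lambda\alpha+\beta).
\]
Thus $\alpha+\beta$ does not increase. After $N$ short steps, $\alpha\le\Sigma$ and
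\[
\beta\le(\epsilon^N+2\epsilon\lambda)\Sigma\le C\epsilon\lambda\Sigma,
\]
where we used $\epsilon^{N-1}\le4^{1-N}\lesssim R^{-2}$. The long step then gives
\[
\alpha^++\beta^+\le\beta/\lambda+2\epsilon(\alpha+\beta/\lambda)\le C\epsilon\Sigma\le\Sigma/2,
\]
provided that $\delta$ is small enough. So each epoch halves $\alpha+\beta$.

By \eqref{strong}, on $\calT_2$ we have $\alpha+\beta\lesssim R^{3/2}\|\nabla L\|\lesssim R^{5/2}$ and $\|\theta-\hat\theta\|\lesssim R^3(\alpha+\beta)$. Hence $\|\theta^{(j)}-\hat\theta\|\le CR^6\,2^{-(j-j_1)}$ for $j\ge j_1$. Absorbing $CR^6$ into $j_0$ proves the first bound, and \eqref{mle} gives the second. The step count follows from $\calE\ge n^{-1/2}$ and $R\le n$.\qed

\section{Proof of Theorem \ref{thm:stop} (Stopped GD)}\label{app:stop}
In this appendix, $A$ is the scale with $R\in I_A$. Then $A\ge2$ and $R/4\le A-1\le R$.

\subsection{The path travels far enough}
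\begin{lem}\label{lem:over}
With probability at least $1-Ce^{-u}$, we have $\hat a-R\ge cR\rho^2-C\sigma$.
\end{lem}

\begin{proof}
Let $\xi=s(Rg)-y$ and
\[
G=\En[\xi z]=\nabla_wL(\theta^*),\qquad M=\En[g\,s'(Rg)z]=P\nabla^2L(\theta^*)r^*.
\]
By \eqref{blocks}, $\|M\|\lesssim\rho/R^2$. Since $\nabla_wL(\hat a,\hat w)=0$ and $|\hat a-R|\lesssim R\rho$, the third block in \eqref{blocks} gives $\|\nabla_wL(R,\hat w)\|\lesssim\rho^2/R$. The second block then gives
\begin{equation}\label{what}
\hat w=-G/m(R)+O(\rho^2).
\end{equation}

\emph{Expansion in $w$.} Put $\zeta=z^\top\hat w$, and let
\[
\mathcal{R}=s(Rg+\zeta)-s(Rg)-s'(Rg)\zeta-\tfrac12s''(Rg)\zeta^2.
\]
Outside $S=S(\hat w)$, Taylor's theorem and \eqref{deriv} give $|\mathcal{R}|\lesssim\omega^2\min(|\zeta|,1)\zeta^2$. Also $R|g|\omega\lesssim1$. On $S$ we have $1+R|g|\lesssim|\zeta|$, so
\[
R|g\mathcal{R}|\le R|g|\big(1+e^{-R|g|}(|\zeta|+\zeta^2)\big)\lesssim\zeta^2.
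\]
Evaluating the quadratic forms in \eqref{moderate} and \eqref{largepert} at $\hat w$ therefore gives $\En|g\mathcal{R}|\lesssim\rho^3/R^2$.

The variable $Rg\,s''(Rg)(z^\top v)^2$ is $A$-thin. By Lemma \ref{lem:dev} and a union bound over $\calN$,
\[
\En[g\,s''(Rg)zz^\top]=m'(R)P+O(\rho/R^2).
\]
Using \eqref{N}, \eqref{what} and $m'(R)\le-cR^{-2}$, we obtain
\begin{align}
\partial_aL(R,\hat w)&=\partial_aL(\theta^*)+\langle M,\hat w\rangle+\tfrac12m'(R)\|\hat w\|^2+O(\rho^3/R^2)\nonumber\\
&\le-c\|G\|^2+CR\,|\langle G,M\rangle|+C\sigma/R^3+C\rho^3/R^2.\label{expand}
\end{align}

\emph{The Gaussian terms.} The variables $\xi^2$, $(Rg\,s'(Rg))^2$ and $\xi Rg\,s'(Rg)$ are $A$-thin, with means $m(R)$, $O(1/R)$ and $0$. So with probability at least $1-Ce^{-u}$,
\[
\En\xi^2\asymp R^{-1},\qquad\En[g^2s'(Rg)^2]\lesssim R^{-3},\qquad|\En[\xi g\,s'(Rg)]|\lesssim\rho R^{-2}.
\]
Condition on $(g_i,y_i)_{i\le n}$. In an orthonormal basis of the range of $P$, the coordinates of $(G,M)$ form $d-1$ i.i.d.\ centered Gaussian pairs. Their variances and covariance are the three averages above divided by $n$. We apply the bound $\mathbb{P}(\chi^2_{d-1}<d-1-2\sqrt{(d-1)u})\le e^{-u}$ and Bernstein's inequality for sub-exponential variables \cite[Theorem 2.8.1]{V}. With probability at least $1-Ce^{-u}$,
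\[
\|G\|^2\ge\frac{c(d+u)-Cu}{nR}\ge\frac{c\rho^2}{R^2}-\frac{C\sigma}{R^3},\qquad
R\,|\langle G,M\rangle|\lesssim\frac{d\rho+\sqrt{(d+u)u}}{nR}\le\frac{\rho^3}{R^2}+\frac{\rho\sigma}{R^3}.
\]
For small $\rho$, \eqref{expand} now gives $\partial_aL(R,\hat w)\le-c\rho^2/R^2+C\sigma/R^3$. Finally, apply \eqref{radial} at $\hat\theta$, where $\partial_aL=0$ and $\kappa(\hat a)\asymp R^{-3}$.
\end{proof}

\subsection{Locating the stopping point}
For a constant stepsize $\eta\le7.9$, averaging the Hessian bound \eqref{strong} along a step gives $\|\nabla L(\theta_{t+1})\|\le(1-c\eta R^{-3})\|\nabla L(\theta_t)\|$. For Algorithm \ref{alg}, Theorem \ref{thm:large} and \eqref{strong} give $\|\nabla L(\theta^{(j)})\|\le2^{-(j-j_0)}$. Both bounds on $T$ follow. In either case the polygonal path lies in the convex set $\calT_2$, and $\|\theta_T-\hat\theta\|\lesssim R^3n^{-2}\le\sigma$. By Lemma \ref{lem:over},
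\begin{equation}\label{far}
a_T\ge R-C\sigma\ge R/2.
\end{equation}

Condition on the training sample. Gaussian integration by parts gives $\E\nabla L_l(\theta)=m(\|\theta\|)\theta-q(R)r^*$. Thus $V_l=q(R)r^*-Z_l$, where $Z_1$ and $Z_2$ are independent centered averages of $\chi x$, with $\chi=s(x^\top\theta_T)-y$. Considering the two signs of $g$ separately and using \eqref{far}, we find
\[
\E[|\chi|\mid x]=s(x^\top\theta_T)s(-Rg)+s(-x^\top\theta_T)s(Rg)\le2e^{-R|g|/2+|z^\top w_T|}\le2\omega e^{|z^\top w_T|}.
\]
So $\chi Ag$ and $\chi\,x^\top v$ are $A$-thin for every unit vector $v$. Lemma \ref{lem:dev} gives, with probability at least $1-Ce^{-u}$,
\[
|\langle r^*,Z_l\rangle|\lesssim\frac{\sigma}{R^3},\qquad\|Z_1\|\lesssim\frac{\rho}{R},\qquad|\langle Z_1,Z_2\rangle|\lesssim\|Z_1\|\sqrt{\frac{u}{nR}}\lesssim\frac{\sigma}{R^3}.
\]
The second bound uses the net $\calN$, and the third conditions on $Z_1$. Hence $|U-q(R)^2|\lesssim\sigma/R^3$. Since $(q^2)'\gtrsim R^{-3}$ on $[R/2,2R]$ and $\sigma\le R\rho$, we have $U=q(\hat R)^2$ for some $\hat R>0$ with $|\hat R-R|\lesssim\sigma$.

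Write $\theta_{\rm stop}=(a,w)$. If the path reaches norm $\hat R$, then $\|\theta_{\rm stop}\|=\hat R$, so $|a-R|\le|\hat R-R|+\|w\|$. Otherwise $\theta_{\rm stop}=\theta_T$, and \eqref{far} gives $R-C\sigma\le a\le\hat R$. In both cases $\|w\|\le K_2\rho$, so $\|\theta_{\rm stop}-\theta^*\|\lesssim\rho+\sigma\lesssim\sqrt{Rd/n}+\sigma$.\qed

\section{Proof of Theorem \ref{thm:sparse} (Sparse GD)}\label{app:sparse}
Redefine $\rho=\sqrt{R(5d_k+u)/n}$, and keep the formulas for $\sigma$ and $\Delta$. There are at most $e^{2d_k}$ sets $J$ that contain the support of $\theta^*$ and have at most $2k$ further elements. For each of them, the data $((x_i)_J,y_i)$ satisfy Assumption \ref{ass} in dimension $|J|\le3k$. Apply \eqref{H} and \eqref{G} to all these submodels, with $u+2d_k$ in place of $u$. The scalar in \eqref{N} is the same for every $J$, so we bound it once, with the original $u$. With probability at least $1-Ce^{-u}$, the conclusions of Appendix \ref{app:step} then hold in every submodel.

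Let $\theta=(a,w)\in\calT_2$ be $k$-sparse, let $\eta=1/m(\|\theta\|)$, and let $\theta^+=(a^+,w^+)$ be the next iterate. Take $J$ to be the union of the supports of $\theta^*$, $\theta$ and $\theta^+$. The restriction $\tilde\theta=(\tilde a,\tilde w)$ of $\theta-\eta\nabla L(\theta)$ to $J$ is a GD step in that submodel. By Lemma \ref{lem:step}, $\|\tilde w\|\le K_1\rho$, and $\tilde a$ satisfies \eqref{contract}. By \eqref{crude},
\[
\tilde a=q(R)/m(a)+O(\rho)\gtrsim1+a.
\]
Put $h=\tilde\theta-\theta^+$. The vector $\theta^+$ is a best $k$-sparse approximation of $\tilde\theta$, and $\tilde ar^*$ is $k$-sparse. Hence $\|h\|\le\|\tilde w\|$, and so $\|w^+\|\le2K_1\rho$. Since $h\perp\theta^+$,
\[
\tilde a\,\langle r^*,h\rangle=\langle\tilde\theta-\tilde w,h\rangle=\|h\|^2-\langle\tilde w,h\rangle=O(\rho^2).
\]
Therefore $|a^+-\tilde a|\lesssim\rho^2/(1+a)\lesssim\eta\kappa(a)\Delta$. So $a^+$ also satisfies \eqref{contract}, with a larger $C_1$, and $\theta^+\in\calT_2$. Iterating as in Appendix \ref{app:conv}, with $\eta\kappa(a)\gtrsim R^{-2}$, proves the theorem.\qed

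\section{Technical Lemmas}\label{app:tech}
Most of the first lemma appears in \cite[Appendix D]{CMa}.

\begin{lem}\label{lem:fun}
The following hold for $t\in\mathbb{R}$ and $a,b\ge0$.
\begin{enumerate}
\item[(i)] $s(-|t|)\le e^{-|t|}$, $s'(t)\ge e^{-|t|}/4$, and $|s^{(\ell)}(t)|\le e^{-|t|}$ for $\ell=1,2,3$.
\item[(ii)] The functions $m$ and $q'$ are nonincreasing, with $q'\le m\le1/4$, $m(a)\asymp(1+a)^{-1}$ and $q'(a)\asymp(1+a)^{-3}$. For $a\ge1$, $m'(a)\le-ca^{-2}$.
\item[(iii)] If $|b-a|\le\delta(1+a)$ with $\delta\le1/2$, then $m(b)/m(a)$ and $q'(b)/q'(a)$ are $1+O(\delta)$.
\item[(iv)] The bounds \eqref{kappa} hold.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from $s'(t)=e^{-|t|}/(1+e^{-|t|})^2$, $s''=s'(1-2s)$ and $s'''=s'(1-6s')$.

For $0\le\ell\le3$ we have $\E[|g|^\ell e^{-a|g|}]\asymp(1+a)^{-\ell-1}$, which gives the orders of $m$ and $q'$. Next, $m'(a)=\E[g\,s''(ag)]$ and $q''(a)=\E[g^3s''(ag)]$. Both are nonpositive because $ts''(t)\le0$. Hence $q'=m+am'\le m\le m(0)=1/4$. With $\phi$ the Gaussian density and $a\ge1$,
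\[
a^2m'(a)=\int ts''(t)\phi(t/a)\,dt\le\phi(1)\int_{-1}^1ts''(t)\,dt<0.
\]
This proves (ii). The same formulas give $|m'|/m+|q''|/q'\lesssim(1+a)^{-1}$, and (iii) follows.

For (iv), monotonicity gives $\kappa(a)\le\int_0^1q'(ta)\,dt=m(a)$. The average of $(1+b)^{-3}$ over $b$ between $a$ and $R$ equals $(2+a+R)/(2(1+a)^2(1+R)^2)$, which gives the order of $\kappa$.
\end{proof}

\begin{lem}\label{lem:thin}
Let $v$ be a unit vector and $A\in\{1,2,4,\dots\}$. A variable is $A$-thin if its absolute value is at most a universal constant times either of the following:
\begin{enumerate}
\item[(i)] $\omega^{1/2}(\tau^2+(z^\top v)^2)$;
\item[(ii)] $|\chi|(\tau+|z^\top v|)$, where $|\chi|\le1$ and $\E[|\chi|\mid x]\le2\omega e^{|z^\top w|}$ for a fixed $w$ with $\|w\|\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
For $A=1$, both variables have sub-exponential norm $O(1)$. Let $A\ge2$, so that $\omega\le e^{-A|g|/8}$. The variable in (i) is at most $Ce^{-A|g|/32}(1+(z^\top v)^2)$. The two factors are independent, the second is sub-exponential, and $\E e^{-\ell A|g|/32}\lesssim1/A$ for $\ell\ge1$.

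The $\ell$th moment of the variable in (ii) is at most $2^{\ell+1}\E[\omega e^{|z^\top w|}(\tau^\ell+|z^\top v|^\ell)]$. Now use the independence of $g$ and $z$, together with
\[
\E[\omega\tau^\ell]\le\frac1A\int_0^\infty e^{-t/8}(1+t)^\ell\,dt\lesssim\frac{\ell!\,C^\ell}{A},\qquad\E\big[e^{|z^\top w|}|z^\top v|^\ell\big]\lesssim\ell!\,C^\ell\qquad(\ell\ge0).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:dev}
Let $Y=Y(x,y)$ be $A$-thin. Let $\Psi$ be the class of $C^1$ functions on $[0,\infty)$ with $|\psi(0)|+\int_0^\infty|\psi'|\le3$. For $p\ge1$, with probability at least $1-e^{-p}$,
\[
\sup_{\psi\in\Psi}\big|(\En-\E)[\psi(|g|)Y]\big|\lesssim\sqrt{\frac{p}{nA}}+\frac pn.
\]
In particular, this bounds $|(\En-\E)Y|$.
\end{lem}

\begin{proof}
Since $\psi(t)=\psi(0)+\int_0^\infty\psi'(b)\one_{t\ge b}\,db$, the supremum is at most $3W$, where
\[
W=\sup_{b\ge0}\big|(\En-\E)[\one_{|g|\ge b}Y]\big|.
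\]
Let $\varepsilon_i$ be independent random signs. Given the data, the sums $\sum_i\varepsilon_i\one_{|g_i|\ge b}Y_i$ are partial sums of the terms $\varepsilon_iY_i$, ordered by decreasing $|g_i|$. By L\'evy's inequality, the tail of the largest absolute partial sum is at most twice the tail of the full sum. Combining this with symmetrization \cite[Proposition 2.3 and Lemma 6.3]{LT} gives
\[
\|W\|_{L^p}\le4\Big\|\frac1n\sum_i\varepsilon_iY_i\Big\|_{L^p}.
\]
By Bernstein's inequality under moment conditions \cite[Theorem 2.10]{BLM}, the last average exceeds $C(\sqrt{t/(nA)}+t/n)$ in absolute value with probability at most $2e^{-t}$, for every $t>0$. Integrating this tail gives $\|W\|_{L^p}\lesssim\sqrt{p/(nA)}+p/n$. Markov's inequality gives $\mathbb{P}(W>e\|W\|_{L^p})\le e^{-p}$, which completes the proof.
\end{proof}

\end{document}
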